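# THE NUMBER OF KNAPSACK POLYTOPES NEEDED TO DESCRIBE A 0-1 PROGRAMMING POLYTOPE WITH NONNEGATIVE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P$ be the convex hull of the 0-1 solutions to $m$ inequalities with nonnegative coefficients in $n$ variables. Mazzola's procedure obtains $P$ as an intersection of knapsack polytopes. We ask how many such polytopes are needed when they may be chosen freely in the original variables, and we determine the worst-case growth for every fixed $m\ge2$. The polytopes of the $m$ given inequalities approximate $P$ within a factor $m$. For any fixed factor strictly between $1$ and $m$, the worst-case number is $2^{\Theta(n)}$. For an exact description it is $n^{(1-o(1))n}$, and this already occurs for two inequalities with integer coefficients at most $n^4$. The exponent is asymptotically that of the largest number of facets of any 0-1 polytope.

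## 1. Introduction

We study the system

$$\sum_{j\in N}a^i_jx_j\le a^i_0,\quad i=1,\dots,m,\qquad x\in\{0,1\}^N, \tag{1}$$

where $N=\{1,\dots,n\}$, $0\le a^i_j\le a^i_0$ and $a_0^i>0$. The convex hull $P$ of its solutions is a full-dimensional *multidimensional knapsack polytope*. For a single inequality $bx\le b_0$ with $b\ge0$, the convex hull $P(b,b_0)$ of the 0-1 solutions is a *knapsack polytope*.

Mazzola [12] generates the facets of $P$ from those of knapsack polytopes. Each step of his procedure forms nonnegative combinations of the current inequalities, prunes them to a *minimal complete set*, and collects the facets of the knapsack polytopes that remain. The last step therefore expresses $P$ as an intersection of knapsack polytopes.

One knapsack polytope can supply exponentially many facets. One might thus hope that a few well-chosen ones suffice, at least when $m$ is small. This leads to our question:

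*How many knapsack polytopes does it take to describe $P$, exactly or approximately?*

For $\rho\ge1$, let $\kappa_\rho(P)$ be the least size of a nonempty family $Q_1,\dots,Q_s$ of knapsack polytopes in $R^n$ with

$$P\subseteq Q_1\cap\dots\cap Q_s\subseteq\rho P. \tag{2}$$

The second inclusion says that the integrality gap is at most $\rho$ for every nonnegative objective. The $Q_i$ need not come from combinations of the given inequalities. Let $\kappa_\rho(m,n)$ be the maximum of $\kappa_\rho(P)$ over systems with at most $m$ inequalities and at most $n$ variables. For fixed $m\ge2$ we obtain the following answer.

| factor | $\kappa_\rho(m,n)$ |
|---|---|
| $\rho\ge m$ | at most $m$ |
| fixed $\rho$ with $1<\rho<m$ | $2^{\Theta(n)}$ |
| $\rho=1$ | $n^{(1-o(1))n}$ |

Theorem 3 also covers factors $1+\varepsilon$ with $\varepsilon$ tending to zero. The upper bounds follow from standard arguments, and our contribution is the matching lower bounds. For $m=2$ these use polynomially bounded coefficients. For $m\ge3$, our examples for factors close to $m$ have exponentially large coefficients.

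Chvátal and Hammer [3] studied, for set packing problems, the least number of inequalities having the same 0-1 solutions. That number is at most $m$, and $\kappa_1(P)$ is its polyhedral counterpart. The first step of Mazzola's procedure, or its analogue for general integer variables, reappeared as the knapsack closure of Fischetti and Lodi [7] and the aggregation closure of Bodur et al. [1]. The latter paper compares this closure with the polytopes of the individual rows and bounds the number of steps from below. Pashkovich, Poirrier and Pulyassary [13] prove that the aggregation closure of a packing problem is polyhedral. We know of no earlier study of $\kappa_\rho$.

The closest lower bounds count inequalities. Faenza and Sanità [5] show that approximating one knapsack polytope closely in its own variables can require superpolynomially many of them. Castillo and Ferroni [2] recently constructed 0-1 polytopes with $n^{(1-o(1))n}$ facets, which is asymptotically optimal in the exponent by Fleiner, Kaibel and Rote [8]. Such counts give no lower bound on $\kappa_\rho$, since every knapsack polytope has $\kappa_1=1$.

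Section 2 gives the upper bounds and shows that subexponentially many polytopes cannot improve the factor $m$. Section 3 treats exact and nearly exact descriptions. Section 4 combines the bounds and applies them to minimal complete sets.

## 2. Approximating $P$ by Knapsack Polytopes

In this section we show that $m$ is the best factor that subexponentially many knapsack polytopes can guarantee. We call the variables *items* and identify a set of items with its incidence vector. Logarithms are natural.

All our polytopes are *down-closed*: with $x$ they contain every $x'$ satisfying $0\le x'\le x$. Nothing is lost by requiring $b\ge0$. If $bx\le b_0$ is valid for $P$, then replacing its negative coefficients by zero keeps it valid and can only remove 0-1 solutions.

**Proposition 1.** $\bigcap_{i=1}^m P(a^i,a^i_0)\subseteq mP$.

*Proof.* Scale the rows so that $a^i_0=1$. Assign each item to one row in which its coefficient is largest, and let $N_i$ be the set of items assigned to row $i$. A subset of $N_i$ that satisfies row $i$ satisfies every row. Hence, if $x\in P(a^i,a^i_0)$, the vector obtained by setting the coordinates outside $N_i$ to zero belongs to $P$. A point of the intersection is the sum of these $m$ vectors. ||

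**Proposition 2.** For every $\varepsilon>0$ we have $\kappa_{1+\varepsilon}(P)\le(3+2/\varepsilon)^n$. For all sufficiently large $n$ we have $\kappa_1(P)\le n!$.

*Proof.* Let $A=\{c\ge0\mid cx\le1\text{ for all }x\in P\}$. Then $P=\{x\ge0\mid cx\le1\text{ for all }c\in A\}$, and $A$ lies in the unit ball of the norm $\|c\|=\max_{x\in P}\sum_j|c_j|x_j$.

Put $\delta=\varepsilon/(1+\varepsilon)$, and take a maximal subset $A'\subseteq A$ whose pairwise distances exceed $\delta$. Comparing volumes gives $|A'|\le(1+2/\delta)^n=(3+2/\varepsilon)^n$.

Suppose that $x\in P(c',1)$ for all $c'\in A'$. Let $c\in A$ maximize $cx$, with value $\gamma$, so that $x\in\gamma P$. Choosing $c'\in A'$ within distance $\delta$ of $c$, we find

$$\gamma=c'x+(c-c')x\le1+\delta\gamma .$$

Thus $\gamma\le1+\varepsilon$.

For the second assertion, use one knapsack polytope for each facet of $P$ other than $x_j\ge0$. An $n$-dimensional 0-1 polytope has $O((n-2)!)$ facets [8]. ||

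Our lower bounds rest on the fact that one inequality cannot accept some sets and reject equally many others that have the same sum. This is the summability condition of threshold logic [4]. Its use here is akin to the hiding sets of Kaibel and Weltge [10].

**Example 1.** The maximal feasible sets of

$$5x_1+x_2+4x_3+2x_4+3x_5+3x_6\le6,$$
$$x_1+5x_2+2x_3+4x_4+3x_5+3x_6\le6$$

are the pairs $\{1,2\}$, $\{3,4\}$ and $\{5,6\}$. Each of the eight sets $C$ containing one item from every pair gives a facet $\sum_{j\in C}x_j\le1$. In an exact description, each such facet is a facet of some $Q_i$.

No valid inequality rejects both $\{1,3\}$ and $\{2,4\}$, because these have the same sum as $\{1,2\}$ and $\{3,4\}$. By symmetry, two sets $C$ served by the same $Q_i$ differ in at most one pair. So each $Q_i$ serves at most two of them, and $\kappa_1(P)\ge4$.

We extend the example to $g$ *groups* of $m$ items, where $m\ge2$. Set

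$$\eta_1=1,\qquad \eta_{h+1}=(m-1)\eta_h+1,\qquad \Omega=2(m-1)\eta_g .$$

The items are the pairs $(h,i)$ with $1\le h\le g$ and $1\le i\le m$. Item $(h,i)$ has coefficient $\Omega-(m-1)\eta_h$ in row $i$ and coefficient $\eta_h$ in each other row. Every right-hand side is $\Omega$. Call the resulting polytope $P_{m,g}$. For $m=2$ its data are at most $n=2g$.

Each group fills every row exactly. Two items $(h,i)$ and $(h',i')$ with $h<h'$ violate row $i$. For $i'\ne i$ this is because $\eta_{h'}>(m-1)\eta_h$, and for $i'=i$ it is because $\Omega>(m-1)(\eta_h+\eta_{h'})$. The feasible sets are therefore the subsets of the groups. In particular, if $C$ contains one item from each group, then

$$\sum_{j\in C}x_j\le1 \tag{3}$$

is valid for $P_{m,g}$.

The next proof borrows the linear grouping technique of bin packing [6].

**Theorem 1.** Let $m,R\ge2$ be integers, and let $g\ge2mR$ be a multiple of $R$. If

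$$1\le\rho<\frac{mR^2}{(R+m)(R+1)},$$

then

$$\kappa_\rho(P_{m,g})\ge\frac1{2R}\exp\left(\frac{2g}{R^4}\right).$$

*Proof.* Consider a knapsack polytope $Q=P(b,b_0)$ containing $P_{m,g}$. Sort the $mg$ items by nondecreasing $b_j$ and cut the list into consecutive classes $L_1,\dots,L_R$ of equal size.

Form $C$ by choosing one item from each group, uniformly and independently, and let $C_s=C\cap L_s$. Each $|C_s|$ is a sum of $g$ independent indicators and has mean $g/R$. Call $C$ *balanced for* $Q$ if every $|C_s|$ is within $g/R^2$ of this mean. By Hoeffding's inequality [9], this fails with probability at most $2R\exp(-2g/R^4)$.

Fix a balanced $C$. Then

$$m\le|C_s|\le\frac{(R+1)g}{R^2},\qquad s=1,\dots,R .$$

We describe two random sets, each of which satisfies $bx\le b_0$.

For the first, choose a group uniformly. For each $s<R$, replace its items in $L_{s+1}$ by a uniformly random subset of $C_s$ of the same size. Discard its original items in $L_1$. These operations do not increase the $b$-weight, and the group was feasible. The expected number of items of the group in $L_{s+1}$ is $m/R$. Thus each item of $C_s$, for $s<R$, is chosen with probability

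$$\frac{m}{R|C_s|}\ge\frac{mR}{(R+1)g}.$$

The second set is a uniformly random singleton from $C_R$. It contains each item of $C_R$ with probability at least $R^2/((R+1)g)$.

Use the first set with probability $R/(R+m)$ and the second otherwise. Every item of $C$ then appears with probability at least

$$\lambda=\frac{mR^2}{(R+m)(R+1)g}.$$

Since $Q$ is down-closed, it contains the point $x^C$ that equals $\lambda$ on $C$ and zero elsewhere. This point does not depend on $Q$.

Now take any family of knapsack polytopes containing $P_{m,g}$ whose size is less than the asserted bound. Some $C$ is balanced for all its members, so $x^C$ lies in their intersection. Since $\lambda g>\rho$, inequality (3) shows that $x^C\notin\rho P_{m,g}$. ||

The bound on $\rho$ in Theorem 1 tends to $m$ as $R$ grows. Hence every fixed factor below $m$ requires $2^{\Omega(n)}$ knapsack polytopes in the worst case.

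## 3. Two Inequalities Requiring Almost $n!$ Knapsack Polytopes

In this section we build a system with one valid inequality for each ranking of most of its items. We then show that a knapsack polytope can enforce these inequalities only for rankings that are close to one another. The inequalities are modeled on the linear pieces of the Lovász extension [11] of a convex function of cardinality.

Fix integers $K\ge10$ and $B\ge1$, and put

$$q=BK,\qquad \omega=4K/B,\qquad \Lambda=K^4,\qquad \varphi(k)=2Kk(k+1).$$

The items are as follows.

- A set $J$ of $q$ *plain items*, with variables $x_j$.
- *Tags* $z_1,\dots,z_K$ and *switches* $e_1,e_2$.
- Two single items $t$ and $y$.
- A set $V$ of *fillers*, with variable vector $v$ and weight vector $w$. For each $k=2,\dots,K-1$ there is a filler $\alpha_k$ of weight $\varphi(k-1)-K$, and there are two fillers $\beta_k,\beta'_k$ of weight $2K(2k+1)$ each.

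There are $n=q+4K-2$ items in all. Direct calculation gives

$$\begin{aligned}
w(\{\alpha_k\})&=\varphi(k-1)-K,\\
w(\{\alpha_k,\beta_k\})=w(\{\alpha_k,\beta_k'\})&=\varphi(k)+K,\\
w(\{\alpha_k,\beta_k,\beta'_k\})&=\varphi(k+1)-K.
\end{aligned}\tag{4}$$

Let $W=w(V)$. Since $K\ge10$,

$$W+K\le\sum_{k=1}^K\varphi(k)=\tfrac23K^2(K+1)(K+2)\le0.88\Lambda,\qquad \varphi(K)\le0.22\Lambda. \tag{5}$$

Let $P^*$ be the polytope of the two inequalities

$$\omega\sum_{j\in J}x_j+t+y+\sum_{k=1}^K(2\Lambda+4Kk)z_k+\Lambda e_1\le3\Lambda+4K^2+1, \tag{6}$$

$$wv+Kt+y+\sum_{k=1}^K\varphi(k)z_k+\Lambda e_1+2\Lambda e_2\le2\Lambda+W+K. \tag{7}$$

Every singleton is feasible. After (6) is multiplied by $B$, all data are nonnegative integers not exceeding $4BK^4\le n^4$.

**Proposition 3.** A feasible set contains at most one tag and at most one switch. A set whose only tag is $z_k$ and whose only switch is $e_1$ is feasible if and only if

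$$\omega\sum_{j\in J}x_j+t+y+4Kk\le4K^2+1. \tag{8}$$

A set whose only tag is $z_k$ and whose only switch is $e_2$ is feasible if and only if

$$wv+Kt+y+\varphi(k)\le W+K. \tag{9}$$

*Proof.* Two tags violate (6), because $\Lambda>4K^2+1$. Two switches violate (7), because $\Lambda>W+K$.

With $z_k$ and $e_1$, inequality (6) becomes (8), while (7) holds automatically since $\varphi(K)+1\le\Lambda$. With $z_k$ and $e_2$, inequality (7) becomes (9), while (6) holds automatically since $\omega q=4K^2$ and $8K^2+2\le\Lambda+4K^2+1$. ||

A *ranking* is a map $\sigma:J\to\{1,\dots,K\}$ that takes each value exactly $B$ times. Write $J_k(\sigma)=\{j\in J\mid\sigma(j)>k\}$. For $0\le k\le K$ we have

$$\omega|J_k(\sigma)|=4K(K-k),\qquad \omega\sum_{j\in J_k(\sigma)}\sigma(j)=\varphi(K)-\varphi(k). \tag{10}$$

Define

$$U_\sigma=\omega\sum_{j\in J}\sigma(j)x_j+Kt+y+wv,\qquad \Gamma=2\varphi(K)+K+W+2 .$$

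**Proposition 4.** For every ranking $\sigma$, the inequality

$$U_\sigma+\sum_{k=1}^K(\varphi(k)+1)z_k+(\varphi(K)+1)(e_1+e_2)\le\Gamma \tag{11}$$

is valid for $P^*$.

*Proof.* Every 0-1 point satisfies $U_\sigma\le\varphi(K)+K+1+W$. If a feasible set has no tag or no switch, the remaining terms of (11) total at most $\varphi(K)+1$, and (11) follows.

For a feasible set with the tag $z_k$ and a switch, (11) is equivalent to

$$U_\sigma\le\varphi(K)-\varphi(k)+K+W. \tag{12}$$

If the switch is $e_2$, add $\omega\sum_j\sigma(j)x_j\le\varphi(K)$ to (9). If the switch is $e_1$, then (8) and (10) give

$$\begin{aligned}
\omega\sum_{j\in J}\sigma(j)x_j+Kt+y
&\le k\Big(\omega\sum_{j\in J}x_j+t+y\Big)+\omega\sum_{j\in J_k(\sigma)}(\sigma(j)-k)+(K-k)\\
&\le k\big(4K(K-k)+1\big)+\varphi(K)-\varphi(k)-4Kk(K-k)+K-k\\
&=\varphi(K)-\varphi(k)+K .
\end{aligned}$$

Adding $wv\le W$ yields (12). ||

For $k=2,\dots,K-1$, consider the sets

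$$\begin{aligned}
F_k(\sigma)&=\{z_k,e_1,t\}\cup J_k(\sigma)\cup V,\\
F_k^-&=\{z_{k-1},e_2\}\cup J\cup(V\setminus\{\alpha_k\}),\\
F_k^+&=\{z_{k+1},e_2\}\cup J\cup(V\setminus\{\alpha_k,\beta_k,\beta'_k\}).
\end{aligned}\tag{13}$$

By (4) and (10), the first satisfies (8) with equality, and the other two satisfy (9) with equality for their respective tags. All three are therefore feasible. They also satisfy (12) with equality for their tags, and hence (11) with equality. None of them contains $y$.

There are $r=3(K-2)$ sets in (13). Let $p_\sigma$ be the average of their incidence vectors, with the $y$-coordinate raised from $0$ to $1/r$.

**Proposition 5.** The point $p_\sigma$ does not belong to $(1+K^{-6})P^*$. If a knapsack polytope $P(b,b_0)\supseteq P^*$ omits $p_\sigma$, then $F\cup\{y\}$ violates $bx\le b_0$ for every set $F$ in (13).

*Proof.* At $p_\sigma$ the left-hand side of (11) equals $\Gamma+1/r$. By (5) we have $\Gamma<2K^4$, so $r\Gamma<6K^5<K^6$. Thus $\Gamma+1/r>(1+K^{-6})\Gamma$, which proves the first assertion.

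For any $F$ in (13), the point $p_\sigma$ is the average of $F\cup\{y\}$ and the other $r-1$ sets. Those other sets belong to $P^*$. If $F\cup\{y\}$ satisfied $bx\le b_0$, then $p_\sigma$ would belong to $P(b,b_0)$. ||

**Proposition 6.** If a knapsack polytope containing $P^*$ omits both $p_\sigma$ and $p_\tau$, then

$$\sum_{j\in J}|\sigma(j)-\tau(j)|\le2q .$$

*Proof.* Let the polytope be $P(b,b_0)$. Suppose that for some $k$ with $2\le k\le K-1$ there is a set $X\subseteq J_k(\sigma)\setminus J_k(\tau)$ of size $B$. By Proposition 5, each of

$$F_k(\sigma)\cup\{y\},\qquad F_k(\tau)\cup\{y\},\qquad F_k^-\cup\{y\},\qquad F_k^+\cup\{y\} \tag{14}$$

has $b$-weight greater than $b_0$. Compare these with the four sets

$$\begin{aligned}
&\{z_{k+1},e_1,y\}\cup(J_k(\sigma)\setminus X)\cup V,\\
&\{z_{k-1},e_1,y\}\cup J_k(\tau)\cup X\cup V,\\
&\{z_k,e_2,t,y\}\cup J\cup(V\setminus\{\alpha_k,\beta_k\}),\\
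&\{z_k,e_2,t,y\}\cup J\cup(V\setminus\{\alpha_k,\beta'_k\}).
\end{aligned}\tag{15}$$

The first two satisfy (8) with equality for their tags. For the last two, (4) shows that the left-hand side of (9) is $W+1$. Hence all four are feasible and have $b$-weight at most $b_0$.

However, every item occurs equally often in (14) and in (15):

- In both lists, $z_{k-1}$ and $z_{k+1}$ occur once, the items $z_k,e_1,e_2,t$ occur twice, and $y$ occurs four times.
- In both lists, the plain items sum to $J_k(\sigma)+J_k(\tau)+2J$.
- In both lists, $\alpha_k$ is missing twice, $\beta_k$ and $\beta'_k$ are missing once each, and no other filler is missing.

The two lists thus have the same total $b$-weight, a contradiction.

It follows that $|J_k(\sigma)\setminus J_k(\tau)|\le B$ for $2\le k\le K-1$. The same bound holds for $k=1$, since only $B$ plain items lie outside $J_1(\tau)$. The sets $J_k(\sigma)$ and $J_k(\tau)$ have equal size, so their symmetric difference has at most $2B$ elements. Consequently

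$$\sum_{j\in J}|\sigma(j)-\tau(j)|=\sum_{k=1}^{K-1}|J_k(\sigma)\,\triangle\,J_k(\tau)|\le2BK=2q. \qquad ||$$

**Theorem 2.** For all integers $K\ge10$ and $B\ge1$, and for $1\le\rho\le1+K^{-6}$, the polytope $P^*$ in $BK+4K-2$ variables satisfies

$$\kappa_\rho(P^*)\ge(K/44)^{BK}.$$

*Proof.* The number of rankings is

$$\frac{q!}{(B!)^K}\ge\frac{(q/e)^q}{B^q}=(K/e)^q .$$

In a family satisfying (2), each $p_\sigma$ is omitted by some member, by Proposition 5.

The number of integer vectors of length $q$ whose absolute values sum to at most $2q$ is at most $2^q\binom{3q}{q}\le16^q$. By Proposition 6, one member therefore omits at most $16^q$ of the points $p_\sigma$. The result follows from $16e<44$. ||

## 4. The Size of the Minimal Complete Sets

We first combine the preceding bounds, and then return to Mazzola's procedure.

**Theorem 3.** Fix $m\ge2$ and $0<\delta<1$.

i) If $\rho\ge m$, then $\kappa_\rho(m,n)\le m$.

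ii) There are constants $c,C>0$, depending only on $m$ and $\delta$, such that for all sufficiently large $n$ and all $0\le\varepsilon\le m-1-\delta$,

$$c\,n\log(2+\mu)\le\log\kappa_{1+\varepsilon}(m,n)\le C\,n\log(2+\mu).$$

Here $\mu=\min\{n,1/\varepsilon\}$, with $\mu=n$ when $\varepsilon=0$.

iii) If $0\le\varepsilon\le n^{-6}$, then

$$\log\kappa_{1+\varepsilon}(m,n)=n\log n-O(n\log\log n).$$

The lower bound is attained by two inequalities with integer data at most $n^4$.

*Proof.* Part i) is Proposition 1. The upper bounds in ii) and iii) follow from Proposition 2.

For the lower bound in ii), let $\mu_0=2000^6$ and assume $n\ge\mu_0$. Suppose first that $\mu\ge\mu_0$. Apply Theorem 2 with

$$K=\lfloor\mu^{1/6}\rfloor,\qquad B=\lfloor n/K\rfloor-4 .$$

The system has at most $n$ variables, and $\varepsilon\le1/\mu\le K^{-6}$. Moreover $BK\ge n-5K\ge n/2$, while $K\ge44^2$ and $K\ge\mu^{1/7}$. Hence

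$$\log\kappa_{1+\varepsilon}(m,n)\ge\frac n4\log K\ge\frac n{28}\log\mu .$$

If instead $\mu<\mu_0$, a lower bound linear in $n$ suffices. Choose $R$ with $mR^2/((R+m)(R+1))>m-\delta$, and let $g$ be the largest multiple of $R$ with $mg\le n$. Theorem 1 gives the required bound for all sufficiently large $n$.

For the lower bound in iii), apply Theorem 2 with

$$B=\lceil\log n\rceil,\qquad K=\lfloor n/(B+4)\rfloor .$$

Again there are at most $n$ variables, and $\varepsilon\le K^{-6}$. We have $BK=n-O(n/\log n)$ and $\log(K/44)=\log n-O(\log\log n)$. Multiplying these two estimates gives the result. ||

In the notation of [12], $S_0$ is the given system. Step $k$ forms the minimal complete set $M(S_{k-1})$, which contains at most one inequality for each set of 0-1 solutions. It then lets $S_k$ consist of the facets of the corresponding knapsack polytopes.

**Corollary 3.1.** If the polytope defined by $S_k$, $k\ge1$, is contained in $\rho P$, then $|M(S_{k-1})|\ge\kappa_\rho(P)$. Moreover, there are systems of two inequalities in at most $n$ variables for which $|M(S_0)|$ is polynomial in $n$, whereas

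$$|M(S_{k-1})|\ge n^{(1-o(1))n}$$

at every step $k$ that yields all the facets of $P$.

*Proof.* The polytope defined by $S_k$ is the intersection of the polytopes of the members of $M(S_{k-1})$, each of which contains $P$. This proves the first assertion.

For the second, take the systems of Theorem 3 iii). Up to scaling, a nonzero combination of the two rows has multipliers $\lambda$ and $1-\lambda$ with $0\le\lambda\le1$. Whether a 0-1 point satisfies the combination depends only on $\lambda$ and on the point's two slacks. These slacks are integers of absolute value at most $n^5$. Each of the $O(n^{10})$ possible pairs changes status at no more than one value of $\lambda$. Thus $|M(S_0)|=O(n^{10})$. The lower bound follows from the first assertion and Theorem 3 iii). ||

The corollary remains true under any other rule for selecting the combinations, because the lower bounds apply to arbitrary families of knapsack polytopes. In particular, no better pruning can make the final step small for these systems. Even with two constraints, describing $P$ by knapsack polytopes has the same worst-case exponent, to first order, as listing the facets of a general 0-1 polytope one at a time.
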